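\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of Laplacian Systems over $\Z_p$\\ via Base-Four Ladders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao, Huang, Peng and Wang proved that linear systems over the prime field
$\Z_p$ reduce to Laplacian systems of unweighted graphs. Starting from $N$
non-zero coefficients, they obtain a graph of maximum degree $O(\log p)$ with
$O(N\log N\log^2p/\log\log p)$ edges.

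We give a short, self-contained proof of a stronger statement. For every prime
$p$, the graph can be taken to have maximum degree $3$ and $O(N\log p)$ edges.
The proof rests on a ladder of unit resistors whose conductance is a base-four
expansion with one digit for each rung. This realizes every resistance modulo
$p$. Non-zero resistances remove the weights, and resistance zero removes the
large degrees.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Over the reals, a system in a graph Laplacian can be solved to high accuracy in
nearly linear time \cite{ST04}. Over a finite field, the known bounds for general
sparse systems are at least quadratic \cite{CK22}, and one may hope that
Laplacians are again an easier case. Chen, Gao, Huang, Peng and Wang \cite{CGHPW}
showed that they are not. Up to polylogarithmic factors, every system over $\Z_p$
can be rewritten as a Laplacian system of an unweighted graph of low degree.

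Most of their proof is spent on two tasks. To remove weights, they simulate an
arbitrary resistor by unit resistors. They build circuits for fractions with
small prime denominators, combine these by a Chinese remainder argument, correct
a rounding error, and bound the size by the prime number theorem. To lower
degrees, they subdivide the edges and run several rounds of star--mesh
transforms. Both constructions are analyzed with Schur complements.

In this paper one gadget does both tasks. It comes from the following
observation. Suppose that a circuit would have conductance $T$ if we put $\ell$
more unit edges in series with it. Join its terminals by a path of length
$2\ell$. Then the new circuit would have conductance
\[
   \frac{T+1/\ell}{4}
\]
if we put $2\ell$ more edges in series with it. This is one step of Horner's rule
in base four, with digit $1/\ell$. About $\log_4p$ steps therefore reach any
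residue modulo $p$. One more edge turns resistance $-1$ into resistance $0$, and
wires of resistance $0$ let us spread a vertex of large degree along a path.

The proof needs only the series and parallel rules, which we verify directly. It
also improves the parameters. For a system with $N$ non-zero coefficients we have
the following comparison.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Edges of the unweighted graph & Maximum degree\\
\hline
\cite[Theorems 4.1, 4.4]{CGHPW} & $O(N\log^2p/\log\log p)$ & unrestricted\\
\cite[Theorems 4.1, 4.5]{CGHPW} & $O(N\log N\log^2p/\log\log p)$ & $O(\log p)$\\
Theorem~\ref{thm:main} & $O(N\log p)$ & $3$\\
\hline
\end{tabular}
\end{center}
The paper \cite{CGHPW} also has separate results on walk matrices and symbolic
determinants, which we do not revisit.

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelims} fixes
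the definitions, and Section~\ref{sec:results} states the results. The ladder is
built in Section~\ref{sec:circuits} and applied in Section~\ref{sec:hardness}.

\section{Related Works}
\label{sec:related}

\paragraph{Hardness of Structured Linear Systems}
Kyng and Zhang \cite{KZ20} showed that several mild generalizations of real
Laplacians are as hard as general real systems. The finite-field question is from
\cite{CGHPW}. So is the plan that we follow: pass to a weighted Laplacian, then
substitute circuits of unit resistors for its edges. Our first step uses the usual
symmetric embedding of a rectangular matrix, followed by the standard addition of
a ground vertex (see, e.g., \cite{Gre96}). Splitting a vertex along wires is the
electrical form of the familiar degree reduction by edges of length zero.

\paragraph{Small Circuits of Prescribed Resistance}
The existence of circuits of logarithmic size is known from work outside this
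setting. Kenyon \cite{Ken96} realized every rational resistance $a/b>1$ with
$a/b+O(\log b)$ unit resistors. He used Hall's theorem on sums of continued
fractions and a higher-dimensional version of it. Chan, Kontorovich and Pak
\cite{CKP25} determined, up to a constant factor, the size of the smallest simple
planar graph with a given effective resistance across an edge, using a theorem of
Bourgain.

Closest to our gadget is a theorem of Alon, Buci\'c and Gishboliner
\cite[Theorem~3.1]{ABG25}. They use $O(\log q)$ series and parallel steps to
prescribe, modulo $q$, the numbers of spanning trees that contain and avoid a
marked edge. The existence of the right sequence of steps comes from expansion in
$\mathrm{SL}_2(\Z_q)$, through Selberg's theorem.

We use none of these results. What we add is a family of steps on which the
conductance changes by affine maps, so that the right sequence can be read off
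from the digits of one integer. The ladder was suggested by the $R$--$2R$ ladder of
digital-to-analog conversion \cite{Smi53}. There the resistors are fixed and the
digits select voltage sources, whereas here the digits select the resistors.

\section{Preliminaries}
\label{sec:prelims}

Throughout, $p$ is a prime and linear algebra is over $\Z_p$. We write $\nnz(A)$
for the number of non-zero entries of $A$, $\one$ for the all-ones vector, and
$e_v$ for a standard basis vector. The restriction of $y$ to
$[n]=\{1,\dots,n\}$ is $y_{[n]}$. Matrices are given as lists of non-zero entries,
and arithmetic on indices and on $O(\log p)$-bit integers has unit cost. All
implied constants are absolute.

\subsection{Laplacians and Circuits}

\begin{definition}[Laplacian]
A simple graph with non-zero edge weights $w_{uv}\in\Z_p$ has the Laplacian $L$
given by
\[
   (Ly)_v=\sum_{u\sim v}w_{uv}(y_v-y_u).
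\]
For an unweighted graph $G$ all weights are $1$, and we write $L_G$.
\end{definition}

Thus the Laplacians over $\Z_p$ are exactly the symmetric matrices $L$ with
$L\one=0$. The entries of $Ly$ always sum to zero, and adding a constant to $y$
does not change $Ly$. Also $\nnz(L_G)\le4|E(G)|$.

\begin{definition}[Circuit, resistor]
\label{def:circuit}
A \emph{circuit} is a simple unweighted graph $H$ with two distinct
\emph{terminals} $s,t$. Its set of voltage--current pairs is
\[
  \Lambda(H)=\bigl\{(y_s-y_t,\,f)\;:\;
  y\in\Z_p^{V(H)},\ f\in\Z_p,\ L_Hy=f(e_s-e_t)\bigr\}.
\]
For $r\in\Z_p$, we call $H$ an \emph{$r$-resistor} if
$\Lambda(H)=\{(rf,f):f\in\Z_p\}$.
\end{definition}

This definition allows $r=0$, and it does not require any matrix to be
invertible.

\subsection{Reductions Between Linear Systems}

Let $\Sol(A,b)=\{x:Ax=b\}$. Each of our reductions produces a new system $(L,c)$
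and an explicit map that sends $\Sol(L,c)$ \emph{onto} $\Sol(A,b)$. In particular,
one system is solvable if and only if the other is. So each reduction applies both
to finding a solution and to deciding whether one exists, which are the two kinds
of reducibility in \cite{CGHPW}.

\section{Our Results}
\label{sec:results}

\paragraph{Weighted Laplacian Systems.}
The first step is the easy one. It is \cite[Theorem~4.1]{CGHPW}, with a slightly
different construction.

\begin{theorem}
\label{thm:weighted}
Given $A\in\Z_p^{m\times n}$ and $b\in\Z_p^m$, we can construct in time
$O(m+n+\nnz(A))$ a vector $c$ and the Laplacian $L$ of a weighted graph on
$[n+m+1]$ with at most $3\,\nnz(A)$ edges, such that
\[
  \Sol(A,b)=\{\,y_{[n]}-y_{n+m+1}\one \;:\; Ly=c\,\}.
\]
\end{theorem}

\paragraph{Unit-Weight Laplacian Systems of Degree Three.}
The second step removes weights and large degrees together. It strengthens both
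Theorem~4.4 and Theorem~4.5 of \cite{CGHPW}.

\begin{theorem}
\label{thm:unit}
Let $L$ be the Laplacian over $\Z_p$ of a weighted graph with vertex set $[n]$ and
edge set $E$. In time $O(n+|E|\log p)$ we can construct a simple unweighted graph
$G$ with $V(G)\supseteq[n]$, maximum degree at most $3$, and $O(|E|\log p)$ edges,
such that for every $b\in\Z_p^n$,
\[
  \Sol(L,b)=\Bigl\{\,y_{[n]}\;:\;
  L_Gy=\begin{bmatrix}b\\0\end{bmatrix}\Bigr\}.
\]
\end{theorem}

Applying Theorem~\ref{thm:unit} to the output of Theorem~\ref{thm:weighted} gives
the main theorem.

\begin{theorem}[Hardness of unit-weight Laplacians of degree three]
\label{thm:main}
Let $p$ be any prime, $A\in\Z_p^{m\times n}$ and $b\in\Z_p^m$. In deterministic time
$O(m+n+\nnz(A)\log p)$ we can construct a simple unweighted graph $G$ with
$V(G)\supseteq[n+m+1]$ and a vector $c$ such that
\begin{enumerate}
\item $G$ has maximum degree at most $3$;
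\item $|E(G)|$ and $\nnz(L_G)$ are $O(\nnz(A)\log p)$;
\item $\Sol(A,b)=\{\,y_{[n]}-y_{n+m+1}\one : L_Gy=c\,\}$.
\end{enumerate}
\end{theorem}

\paragraph{Resistors Modulo $p$.}
The only tool needed for Theorem~\ref{thm:unit} is the following lemma.

\begin{lemma}
\label{lem:resistor}
For every prime $p$ and every $r\in\Z_p$, including $r=0$, we can construct in time
$O(\log p)$ an $r$-resistor with $O(\log p)$ edges, maximum degree at most $3$, and
both terminals of degree $1$.
\end{lemma}

\section{Resistance Circuits Over $\Z_p$}
\label{sec:circuits}

\subsection{Series and Parallel Steps}

We grow circuits by two operations. To \emph{extend} a terminal, attach a new leaf
to it and make that leaf the terminal in its place. To \emph{add a rung} of length
$h\ge2$, join the two terminals by a new path with $h$ edges.

\begin{lemma}
\label{lem:sp}
Extending either terminal transforms $\Lambda(H)$ by the map
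$(U,f)\mapsto(U+f,f)$. If $p\nmid h$, adding a rung of length $h$ transforms
$\Lambda(H)$ by the map $(U,f)\mapsto(U,f+U/h)$.
\end{lemma}

\begin{proof}
Consider the equations of Definition~\ref{def:circuit} for the new circuit, with
current $f'$, and put $U=y_s-y_t$ for the old terminals $s,t$.

If $s$ is extended to $s'$, the equation at $s'$ is $y_{s'}=y_s+f'$. Given this,
the other equations are $L_Hy=f'(e_s-e_t)$. The new voltage is $U+f'$. Extending
$t$ is symmetric.

If a rung is added, the equations at its inner vertices say that $y$ drops by the
same amount along each of its edges, that is, by $U/h$. Given this, the other
equations are $L_Hy=(f'-U/h)(e_s-e_t)$.
\end{proof}

\subsection{Unit-Weight Ladder Gadget}

For $\ell\in\Z$ and $T\in\Z_p$, say that $H$ is \emph{in state $(\ell,T)$} if
$\Lambda(H)$ is the line spanned by
\[
   (1-\ell T,\;T).
\]
We call $\ell$ the \emph{counter}. Two isolated terminals are in state $(\ell,0)$
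for every $\ell$. For $T\ne0$, a circuit in state $(0,T)$ is a $(1/T)$-resistor.

\begin{lemma}
\label{lem:state}
Let $H$ be in state $(\ell,T)$.
\begin{enumerate}
\item Extending either terminal gives a circuit in state $(\ell-1,T)$.
\item If $\ell\ge1$ and $p\nmid2\ell$, adding a rung of length $2\ell$ gives a
circuit in state $(2\ell,T')$, where $T'=(T+1/\ell)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both maps in Lemma~\ref{lem:sp} are linear, so it suffices to apply them to the
spanning vector. The first sends it to $(1-(\ell-1)T,\,T)$. The second sends it to
\[
  \Bigl(1-\ell T,\;T+\frac{1-\ell T}{2\ell}\Bigr)
  =\Bigl(1-\ell T,\;\frac{T+1/\ell}{2}\Bigr)
  =2\,(1-2\ell T',\;T').\qedhere
\]
\end{proof}

To write numbers in base four, we want four counters whose reciprocals are equally
spaced. They should also lie within a factor of two of each other, so that after a
doubling we can count down to any of them. We take
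\[
   \frac{420}{4}=105,\qquad\frac{420}{5}=84,\qquad
   \frac{420}{6}=70,\qquad\frac{420}{7}=60.
\]

\begin{proof}[Proof of Lemma~\ref{lem:resistor}]
A single edge is a $1$-resistor. By Lemma~\ref{lem:sp}, extending a terminal of an
$r$-resistor gives an $(r+1)$-resistor. So for $p\le7$ a path with at most $p$
edges suffices, and for $r=0$ we can extend a $(-1)$-resistor once. Assume from now
on that $p>7$ and $r\ne0$. Then $p\nmid420$.

\paragraph{Construction.}
Let $k=\lceil\log_4p\rceil$. As $d_0,\dots,d_{k-1}$ range over $\{4,5,6,7\}$, the
sum $\sum_id_i4^i$ ranges over $4^k\ge p$ consecutive integers. Hence we can choose
the $d_i$ so that
\begin{equation}
\label{eq:digits}
   \sum_{i=0}^{k-1}d_i4^i\equiv420\cdot4^k\,r^{-1}\pmod p.
\end{equation}
Explicitly, the numbers $d_i-4$ are the base-four digits of the least non-negative
residue of $420\cdot4^kr^{-1}-\sum_{i<k}4^{i+1}$.

Start with two isolated terminals, in state $(120,0)$. For $i=0,\dots,k-1$, perform
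the following round:
\begin{enumerate}
\item extend the two terminals alternately until the counter equals $420/d_i$;
\item add a rung of length $840/d_i$.
\end{enumerate}
By Lemma~\ref{lem:state}, each round ends with the counter between $120$ and $210$.
Since $420/d_i\le105$, step~1 is always possible and extends both terminals. After
the last round, extend the terminals alternately until the counter is $0$.

\paragraph{Resistance.}
By Lemma~\ref{lem:state}, round $i$ replaces $T$ by $(T+d_i/420)/4$. The final state
is therefore $(0,T)$ with
\[
   T=\frac1{420}\sum_{i=0}^{k-1}\frac{d_i}{4^{k-i}}=r^{-1},
\]
by \eqref{eq:digits}. So the circuit is an $r$-resistor.

\paragraph{Degrees, Size and Running Time.}
Inner vertices of rungs have degree $2$. Any other vertex receives at most one edge
when it is created, at most one rung while it is a terminal, and at most one edge
when it is extended. The final terminals are leaves. Each round, and the final
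extension, adds $O(1)$ edges, so there are $O(\log p)$ edges in all. Computing
$r^{-1}$ by Euclid's algorithm, finding the digits and listing the edges take
$O(\log p)$ time.
\end{proof}

\begin{remark}
The size bound in Lemma~\ref{lem:resistor} is optimal for $r=0$, by the spanning
tree argument of \cite{Ken96}. A $0$-resistor $H$ has a vector $y$ with $y_s=y_t$
and $L_Hy=e_s-e_t$. Then $s$ and $t$ lie in one component, and $y$ is not constant
on it. Identifying $s$ with $t$ in this component gives a connected multigraph whose
Laplacian has a non-constant kernel vector modulo $p$. By the matrix-tree theorem,
its number of spanning trees is a positive multiple of $p$. Hence
$2^{|E(H)|}\ge p$.
\end{remark}

\section{Hardness of Laplacian Systems Over $\Z_p$}
\label{sec:hardness}

\subsection{Reduction to a Weighted Laplacian System}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let
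\[
  M=\begin{bmatrix}0&A^\top\\A&0\end{bmatrix},\qquad
  P=\begin{bmatrix}I_{n+m}&-\one\end{bmatrix},\qquad
  L=P^\top MP,\qquad
  c=P^\top\begin{bmatrix}0\\b\end{bmatrix}.
\]
The matrix $L$ is symmetric and $P\one=0$, so $L$ is a Laplacian. It consists of $M$
bordered by one row and one column, whose off-diagonal entries are those of
$-M\one$. Its graph thus has $\nnz(A)$ edges from $M$ and at most $2\,\nnz(A)$
edges at the last vertex, and it can be written down in the stated time.

Write $Py=\left[\begin{smallmatrix}x\\z\end{smallmatrix}\right]$ with
$x=y_{[n]}-y_{n+m+1}\one$. Since $P^\top$ is injective, $Ly=c$ holds if and only if
$A^\top z=0$ and $Ax=b$. Since $P$ is surjective, every solution $x$ of $Ax=b$
arises in this way, with $z=0$.
\end{proof}

\subsection{Reduction to a Unit-Weight System of Degree Three}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
We replace each vertex by a chain of wires and each edge by a resistor.

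\paragraph{Construction of $G$.}
For a vertex $v\in[n]$ with $d$ incident edges, create \emph{ports}
$v_0=v,v_1,\dots,v_d$, and assign $v_1,\dots,v_d$ to those edges, one each. Join the
ports by circuits from Lemma~\ref{lem:resistor}, with disjoint sets of non-terminal
vertices:
\begin{itemize}
\item a $0$-resistor, called a \emph{wire}, from $v_{i-1}$ to $v_i$ for
$1\le i\le d$;
\item a $(1/w_{uv})$-resistor between the two ports of each edge $uv\in E$.
\end{itemize}
No two resistors have the same pair of terminals, so $G$ is simple. Each port is a
terminal of at most three resistors and has degree $1$ in each, so $G$ has maximum
degree at most $3$. There are $3|E|$ resistors, which gives the bounds on size and
running time.

\paragraph{Solutions of the New System.}
Consider the system $L_Gy=\left[\begin{smallmatrix}b\\0\end{smallmatrix}\right]$.
Let $R$ be one of the resistors, with terminals $s,t$ and resistance $r_R$. The
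equations at its non-terminal vertices say that $L_R(y|_R)$ vanishes off $\{s,t\}$.
The entries of this vector sum to zero, so it equals $f_R(e_s-e_t)$ for some current
$f_R$. By Definition~\ref{def:circuit}, an assignment of values to the ports
therefore extends to a solution if and only if there are currents $f_R$ such that
\begin{enumerate}
\item[(i)] $y_s-y_t=r_Rf_R$ for every resistor $R$;
\item[(ii)] the net current leaving a port is $b_v$ if the port is $v_0$, and $0$
otherwise.
\end{enumerate}
For the ``if'' direction, fill in each $R$ with a vector that witnesses
$(r_Rf_R,f_R)\in\Lambda(R)$, shifted by a constant to agree with the ports.

On the wires, (i) says that all ports of $v$ have a common value $x_v$, and it puts
no condition on the currents. On the resistor of an edge $uv$, it says that the
current leaving the port of $v$ is $w_{uv}(x_v-x_u)$. Let $F_1,\dots,F_d$ be these
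currents at $v_1,\dots,v_d$. Condition (ii) at $v_d,\dots,v_1$ holds exactly when the
wire from $v_{i-1}$ to $v_i$ carries $F_i+\dots+F_d$ for every $i$. Condition (ii) at
$v_0$ then reads
\[
   b_v=F_1+\dots+F_d=\sum_{u\sim v}w_{uv}(x_v-x_u)=(Lx)_v.
\]
So a vector $x\in\Z_p^n$ extends to a solution $y$ if and only if $Lx=b$.
\end{proof}

\end{document}
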